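# Optimal Information–Energy Trade-Offs for Detecting 2D Hidden Gauss–Markov Random Fields under Expected Transmission Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman–Pearson detection of a two-dimensional hidden Gauss–Markov random field by a multi-hop network of $N$ lattice sensors is studied when only transmissions cost energy. Sung, Poor and Yu showed that forwarding raw measurements gives an energy efficiency of order $\text{area}^{-1/2}$. Here the best performance over all interactive protocols is determined. Let $s$ be the SNR, and let the expected number of packets be at most $E_0$ without the signal and $E_1$ with it, where $1\le E_0\le\min\{N,E_1\}$. For every fixed conditional autoregressive field, the optimal negative log miss probability is found within constant factors. Apart from explicit logarithms, it is

$$\min\Big\{E_0^{\frac1{1+s}}N^{\frac{s}{1+s}},\;E_0^{\frac1{1+2s}}E_1^{\frac{2s}{1+2s}}\Big\}.$$

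Two further results hold when only $E_0$ is constrained. If adjacent sensors are correlated and $E_0=o(N)$, the exact leading constant is obtained. For symmetric first order fields whose correlation varies with $N$, and budgets polynomially smaller than $N$, the optimal power of $N$ is obtained. This power is unaffected by correlation up to a critical correlation length and decreases beyond it.

***Index Terms*** — Neyman–Pearson detection, energy efficiency, GMRF, censoring, interactive protocols

## 1. Introduction

Suppose that a planar sensor network watches for a random signal that is usually absent. How much detection performance can one transmission buy? How does the answer depend on the energy that the network may spend when the signal does appear? When does the correlation of the field matter?

We study these questions in the model of Sung, Poor and Yu [1]. There are $N=(2n+1)^2$ sensors on $\mathcal I=\{-n,\dots,n\}^2$, and the sensor at the origin is the fusion center. The hypotheses are

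$$\mathcal H_0:\ Y_i=W_i\qquad\text{vs.}\qquad\mathcal H_1:\ Y_i=X_i+W_i,\qquad i\in\mathcal I,$$

where the $W_i$ are i.i.d. $\mathcal N(0,1)$ and $X$ is an independent stationary Gauss–Markov random field (GMRF) of variance $s=\mathrm{SNR}>0$. The information gathered is $-\log P_M$, where $P_M$ is the miss probability at a fixed false alarm level. The efficiency is information per unit of transmission energy.

In [1] every measurement is routed to the fusion center, so the energy is the same under both hypotheses. A general protocol can fuse data, react to packets and remain silent. Its energy then depends on the hypothesis, and we give it one budget for each.

### 1.1 Summary of Results

Throughout, links are reliable, energy is counted in expectation, and sensing, listening and computation are free.

For a fixed field and $1\le E_0\le\min\{N,E_1\}$, Theorem 1 gives the optimal information within constant factors. With equal budgets the optimal efficiency is $\Theta(1)$. The efficiency in [1] can therefore be improved by a factor of order $\text{area}^{1/2}$, and by no more.

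Unequal budgets change the answer. If the signal is present with probability $\pi_1\le1/2$ and the average energy is constrained, the optimal efficiency of a large enough network is of order $\pi_1^{-2s/(1+2s)}$, up to an explicit logarithm. The factor 2 in this exponent comes from the cost of connecting scattered sensors in the plane.

With no constraint under $\mathcal H_1$, constant expected energy under $\mathcal H_0$ buys information $N^{s/(1+s)-o(1)}$. Theorem 2 gives the leading constant for $1\le E_0=o(N)$ when adjacent sensors are correlated. The constant does not depend on the strength of the correlation.

Theorem 3 treats symmetric first order fields whose correlation varies with $N$, again with no constraint under $\mathcal H_1$. For $E_0=N^{1-a}$ with $0<a\le1$, correlation starts to lower the power of $N$ when the squared correlation length passes $N^{a/(1+s)}$.

### 1.2 Related Work

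The journal version [2] of [1] shows that, without in-network fusion, energy $E$ yields information $\Theta(E^{2/3})$ at fixed density. Anandkumar et al. [3] obtain constant energy per sensor by aggregating the likelihood ratio of a Markov field. Their spanning tree lower bound concerns lossless fusion, in which every sensor transmits.

Censoring, in which silence is informative, is due to Rago et al. [4]. Its error exponents were studied by Tay et al. [5], and a hierarchical form was proposed by Patwari and Hero [6]. Energy constrained detection over a multiple access channel is treated in [7, 8]. Our constructions build on censoring and aggregation. We know of no earlier converse for general interactive multi-hop protocols that gives the laws above.

The proof of Theorem 1 combines the cut-and-paste argument of communication complexity [9] with the coarse graining used for greedy lattice animals [10]. Theorem 3 uses a polynomial finite range decomposition in the spirit of Bauerschmidt [11]. It also uses the idea, from Bricmont et al. [12], that confining a free field acts like adding a mass.

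## 2. Data Model

Write $\langle F\rangle=(4\pi^2)^{-1}\int_{(-\pi,\pi]^2}F(\omega)\,d\omega$. A stationary field has spectrum $S$ if its covariance at lag $j$ is $\langle S\cos(j\cdot\omega)\rangle$.

**Definition 1 (Conditional autoregression).** A CAR field is a centered stationary Gaussian field for which $1/S$ is a strictly positive trigonometric polynomial.

Such a spectrum is bounded above and away from zero, and the covariance decays exponentially.

**Definition 2 (Protocol).** A protocol has finitely many synchronous rounds. In each round a sensor may send packets to its lattice neighbors. Its actions are measurable functions of its measurement, the packets received so far, and shared randomness independent of the data. At the end the fusion center either accepts $\mathcal H_0$ or rejects it. The energy $\mathcal E$ is the total number of packets.

Our unit is thus the link energy $r^\delta$ of [1], where $r$ is the spacing and $\delta\ge2$. Longer links would not help: a transmission over lattice displacement $j$ costs $\|j\|_2^\delta\ge\|j\|_1$, so it can be relayed at no greater cost. The converses allow packets of any length. The constructions put one running sum or count in each packet.

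We use the following Gaussian facts.

**(G1)** [13] If $Z$ is a centered Gaussian vector and $B$ is convex and symmetric, then $P(Z+z\in B)\le P(Z\in B)$ for all $z$. Hence enlarging the covariance of $Z$ cannot increase $P(Z\in B)$.

**(G2)** [14, Theorem 1] If the centered jointly Gaussian variables $X_i$ have variance $s$ and covariance matrix at most $ms\,\mathrm{Id}$, then $\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^m)^{1/m}$ for all measurable $f_i\ge0$.

**(G3)** [15] If two centered Gaussian vectors satisfy $\mathbb E(Z_i-Z_j)^2\ge\mathbb E(Z'_i-Z'_j)^2$ for all $i,j$, then $\mathbb E\max Z_i\ge\mathbb E\max Z_i'$. Also, $\operatorname{Var}(\max Z_i)\le\max\operatorname{Var}Z_i$.

**(G4)** Let $\Phi$ be the free field on a square of side $\ell=2^k$. Its covariance is the Green function of simple random walk killed at the boundary. Then $\mathbb E\max\Phi_i\sim2\sqrt{2/\pi}\log\ell$ [16, Theorem 1.2]. For $i\ne j$,

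$$\tfrac12\mathbb E(\Phi_i-\Phi_j)^2\le\tfrac2\pi\log\|i-j\|_\infty+O(1).$$

Indeed, by monotonicity of effective resistance, the left side is at most the potential kernel of $\mathbb Z^2$, whose asymptotics are given in [17].

The letters $c,C$ denote positive constants. They, and the constants in $\asymp$, may depend on the false alarm level and on a fixed field. When the field varies with $n$, they depend on it only through $s$.

## 3. Performance Measure: Information under Two Budgets

Fix $\alpha\in(0,1)$ and define

$$I^*(N,E_0,E_1)=\sup\{-\log P_M:\ P_F\le\alpha,\ \mathbb E_0\mathcal E\le E_0,\ \mathbb E_1\mathcal E\le E_1\},$$

where $P_F$ is the false alarm probability. Random guessing gives $I^*\ge-\log(1-\alpha)>0$.

Let $Q$ be the standard normal tail. For $p=2Q(t)\le1$, put

$$q_v(p)=2Q\big(t/\sqrt{1+v}\big),\qquad q=q_s,$$

and set $q_v(p)=1$ for $p>1$. This is the optimal power at level $p$ for testing $\mathcal N(0,1)$ against $\mathcal N(0,1+v)$. It is concave and nondecreasing, so $M\mapsto Mq(E_0/M)$ is nondecreasing.

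Jensen's inequality applied to $2Q(t)=\frac2\pi\int_0^{\pi/2}e^{-t^2/(2\sin^2y)}dy$ gives $q_v(p)\le p^{1/(1+v)}$. The normal tail asymptotics give

$$q(p)\sim\sqrt{1+s}\;p^{\frac1{1+s}}\big(\pi\log\tfrac1p\big)^{-\frac{s}{2+2s}}\qquad(p\to0).\tag{1}$$

In particular, $q(p)\asymp\varphi(p)^{1/(1+s)}$ on $(0,1]$, where

$$\varphi(p)=p\,\big(\log(e/p)\big)^{-s/2}.$$

### 3.1 Information Carried by Silence

Suppose that a sensor is silent when its measurement lies in a set $A$. With $W\sim\mathcal N(0,1)$, define

$$u(x)=P(x+W\notin A),\qquad p=u(0)<1,\qquad h(x)=\log\frac{1-p}{1-u(x)}.$$

**Lemma 1 (One sensor).** Let $X\sim\mathcal N(0,w)$ and $0<\epsilon<1$. The following bounds hold uniformly in $A$.

(a) If $w=s$, then $\mathbb Eh(X)\le(1+\epsilon)q(p)+C_\epsilon p$.

(b) If $w\le v$, then $\mathbb Eh(X)\le C_\epsilon\,v\,p^{(1-\epsilon)/(1+v)}$.

(c) If $w=s$, $p\le1/2$ and $\theta=\min\{1,\frac1{4s(1+s)}\}$, then $\mathbb E(1-u(X))^{-\theta}\le1+Cq(p)$.

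*Proof:* Let $z=Q^{-1}(p)$, so that $z^2\sim2\log(1/p)$ as $p\to0$. The Neyman–Pearson lemma gives $\mathbb Eu(X)\le q_w(p)$ and $u(x)\le Q(z-|x|)$. Also,

$$h(x)=\tfrac{x^2}2-\log\mathbb E[e^{xW}\mid W\in A]\le\tfrac{x^2}2-x\,\mathbb E[W\mid W\in A].\tag{2}$$

(a) Let $p\to0$. On $|x|\le z-\sqrt z$ we have $u(x)\to0$ uniformly, so $h\le(1+o(1))u$. On the complement, the linear term in (2) integrates to zero. The complement therefore contributes at most $p^{1/s+o(1)}=o(q(p))$. For $p$ bounded away from zero, use the bound $\mathbb Eh(X)\le s/2$ from (2).

(b) Differentiating (2) gives $h''(x)=1-\operatorname{Var}(W\mid x+W\in A)\le1$. Let $F=\{x+W\notin A\}$. If $u(x)\le1/2$, the conditional variance is at least

$$1-\mathbb E[W^2;F]-4(\mathbb E[W;F])^2\ge1-3\,\mathbb E[W^2;F].$$

Hölder's inequality now gives $h''\le C_\epsilon u^{1-\epsilon}$ everywhere. By Taylor's formula and Hölder's inequality again,

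$$\mathbb Eh(X)=\int_0^1(1-y)\,\mathbb E[X^2h''(yX)]\,dy\le C_\epsilon\,w\,q_v(p)^{1-\epsilon}.$$

(c) For $|x|\le z$ we have $u\le1/2$, so $(1-u)^{-\theta}\le1+2u$. For every $x$, Cauchy–Schwarz gives $1-u(x)\ge(1-p)^2e^{-x^2}$. Hence $|X|>z$ contributes at most $Ce^{-(1/(2s)-\theta)z^2}$. This is $O(q(p))$ because $1/s-2\theta>1/(1+s)$. ∎

**Lemma 2 (Null budget).** Let $P_X$ be the law of the signal on $\mathcal I$, and let $\nu$ be a centered Gaussian law on $\mathbb R^{\mathcal I}$ with variances at most $v$. Let $\Psi\ge0$ be concave and nondecreasing on $[0,\infty)$, and suppose that $\mathbb E_\nu h(X_i)\le\Psi(p)$ for all $i$ and $A$. Then, for $E_0\ge1$,

$$I^*(N,E_0,\infty)\le D(\nu\|P_X)+N\Psi\Big(\frac{E_0}{(1-\alpha)N}\Big)+C(1+vE_0),$$

where $D$ is the Kullback–Leibler divergence.

*Proof:* Let $\mathcal F_k$ reveal the shared randomness and the fusion center's measurement. Let it also reveal the identities, first transmission times and measurements of all sensors that have transmitted by round $k$. It then determines every packet sent by that round.

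For an unrevealed sensor $i$, let $A_i^k$ be the set of measurements that would keep it silent through round $k$, given the packets it received. This set is determined by $\mathcal F_{k-1}$ and decreases with $k$. By induction, under $\mathcal H_0$ and given $\mathcal F_k$, the unrevealed measurements are independent standard normals conditioned on their sets $A_i^k$.

An unrevealed sensor therefore first transmits in round $k$ with conditional probability $1-P(W\in A_i^k)/P(W\in A_i^{k-1})$. Let $\Lambda$ be the sum of these probabilities over all rounds and all sensors still unrevealed. Then $\mathbb E_0\Lambda\le E_0$.

For a sensor that is never revealed, let $p_i$ and $h_i$ correspond to its final set. Since $1-\prod_k(1-a_k)\le\sum_ka_k$, we have $\sum_ip_i\le\Lambda$.

Given $X=x$, the log likelihood ratio of everything revealed, relative to $\mathcal H_0$, is

$$F(x)=\sum_{i\text{ revealed}}(x_iY_i-x_i^2/2)-\sum_{i\text{ unrevealed}}h_i(x_i).$$

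Jensen's inequality and the concavity of $\Psi$ give

$$\log\int e^F\,dP_X\ge\int F\,d\nu-D(\nu\|P_X)\ge-\tfrac v2(1+\mathcal E)-N\Psi(\Lambda/N)-D(\nu\|P_X).$$

Now $P_M=\mathbb E_0[\mathbf 1_{\rm accept}\int e^FdP_X]$. Acceptance has null probability at least $1-\alpha$. Conditional on acceptance, $\mathcal E$ and $\Lambda$ therefore have means at most $E_0/(1-\alpha)$. Jensen's inequality under this conditional law completes the proof. ∎

### 3.2 Trigger-and-Confirm Protocol

**Lemma 3 (Construction).** Fix a CAR field. As $p\to0$, uniformly over centered squares in $\mathcal I$ with $N'\ge1/q(p)$ sensors, there are protocols on the square with $P_F\to0$ and

$$\mathbb E_0\mathcal E\le CN'p,\qquad\mathbb E_1\mathcal E\le CN'\sqrt{q(p)},\qquad-\log P_M\ge(\tfrac12-o(1))N'q(p).$$

If horizontally or vertically adjacent signal values are correlated, the first $C$ can be replaced by $1+o(1)$ and the factor $\frac12$ by $1$.

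*Proof:* Write $q=q(p)$, $p=2Q(t)$ and $R=\lceil t^3\rceil$. Fix $1<\tau<1+\min S$.

*The protocol.* A sensor with $|Y_i|>t$ launches a token to its right, provided the square has $R+1$ more sensors in that direction. The first receiver forwards the token. Each of the next $R$ sensors adds its squared measurement to it. At the $k$th of these, for $k\ge k_0$, the token is dropped if the sum is below $\tau k$. Here $k_0$ is a large constant. A token that is never dropped becomes a *report*.

For the last assertion of the lemma, rotate so that horizontal neighbors are correlated. Take $k_0=\lceil t\rceil$, and let the first receiver drop the token unless its own measurement exceeds $\sqrt t$ in absolute value. We call this the second version.

Reports are counted along a quadtree. Each dyadic block, intersected with the square, has a head, and the top head is the fusion center. A head sends its count to its parent's head only if the count is nonzero. If each sensor holds a report with probability at most $\rho$, the expected cost of counting is at most

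$$C\sum_{k\ge0}N'4^{-k}\,2^k\min\{1,4^k\rho\}\le CN'\sqrt\rho.\tag{3}$$

The fusion center rejects $\mathcal H_0$ if the count exceeds $N'p$.

*Energy and false alarms.* Under $\mathcal H_0$, check $k$ is passed with probability at most $P(\chi_k^2\ge\tau k)\le e^{-ck}$. A token thus makes $O(1)$ hops on average. In the second version it makes at most $1+e^{-t/2}(k_0+C)=1+o(1)$ hops on average.

We may take $\rho=pe^{-cR}$ in (3), so counting costs $o(N'p)$. Markov's inequality gives $P_F\le e^{-cR}$. Under $\mathcal H_1$ we take $\rho=q$, and the total expected cost is at most $N'q(R+1)+CN'\sqrt q\le CN'\sqrt q$.

*Misses.* Let $\Sigma$ be the covariance matrix of $Y$ on the square under $\mathcal H_1$. Let $\Delta\le Ce^{-cR}$ be the sum of the absolute covariances at lags $\|j\|_\infty>R$. Set these covariances to zero and add $\Delta\,\mathrm{Id}$. The resulting matrix satisfies $\Sigma\preceq\Sigma'\preceq(1+2\Delta)\Sigma$. Comparing densities shows that $P_1\le e^{\Delta N'}P'$, where $P'=\mathcal N(0,\Sigma')$. Since $\Delta=o(q)$, it suffices to bound the miss probability under $P'$.

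Given the launcher's measurement, the other measurements have covariance at least $(1+\min S)\mathrm{Id}$. By (G1), check $k$ fails with conditional probability at most $e^{-ck}$. A launched token therefore survives with probability at least $\pi_*=1/2$, if $k_0$ is large.

In the second version, the first receiver has bounded conditional variance and a conditional mean of magnitude at least $ct$. Since also $k_0\to\infty$, we may take $\pi_*=1-o(1)$.

Distinct measurements have absolute correlation at most $s/(1+s)$. Considering $Y_i\pm Y_j$ gives $P'(|Y_i|>t,\,|Y_j|>t)=O(q^{1+c})$.

Choose $J\sim N'/R^4$ square cells of side $R^2$, separated from each other and from the boundary by corridors of width $3R$. Under $P'$, the events that the cells launch surviving tokens are independent. By Bonferroni's inequality, each has probability at least

$$R^4q\pi_*-CR^8q^{1+c}=(\pi_*-o(1))R^4q.$$

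Chernoff's bound with parameter $y=\sqrt{q/p}\to\infty$ now gives

$$P'(\text{count}\le N'p)\le\exp\big\{yN'p-(1-e^{-y})(\pi_*-o(1))N'q\big\}.$$

Since $yp=o(q)$, the lemma follows. ∎

## 4. Ad Hoc Networking: Optimal Trade-Offs

### 4.1 Fixed correlation

At fixed sensor density the field does not change with $N$, and the area is proportional to $N$.

**Theorem 1 (Infinite area model).** Fix a CAR field and $\alpha\in(0,1)$. Uniformly over $1\le E_0\le\min\{N,E_1\}$ with $E_1<\infty$,

$$I^*(N,E_0,E_1)\asymp\min\Big\{N\,\varphi\Big(\frac{E_0}N\Big)^{\frac1{1+s}},\ E_1\,\varphi\Big(\frac{E_0}{E_1}\Big)^{\frac1{1+2s}}\Big\}.\tag{4}$$

*Proof:* Put

$$L=\big\lceil\varphi(E_0/E_1)^{-1/(1+2s)}\big\rceil,\qquad M=E_1L,\qquad I_1=E_1/L.$$

Then $\varphi(E_0/M)\asymp\varphi(E_0/E_1)/L\asymp L^{-2-2s}$, and hence

$$q(E_0/M)\asymp L^{-2},\qquad I_1\asymp Mq(E_0/M)\ge E_0\ge1.\tag{5}$$

In particular $L\le CE_1$. The right side of (4) has the order of $M'q(E_0/M')$, where $M'=\min\{N,M\}$.

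*Achievability.* Apply Lemma 3 with $p=\epsilon E_0/M'$ and with $N'$ the largest odd square not exceeding $\epsilon M'$. By monotonicity and (5),

$$M'\sqrt{q(E_0/M')}\le M\sqrt{q(E_0/M)}\le CE_1.$$

For a small constant $\epsilon$, both budgets and the false alarm constraint therefore hold. By concavity of $q$, the information is at least $c\epsilon^2M'q(E_0/M')$. If $\epsilon M'<1$ or $N'q(p)<1$, the target is bounded and random guessing suffices.

*Converse.* Lemma 2 with $\nu=P_X$, together with Lemma 1(a), gives $I^*\le CNq(E_0/N)$. It remains to prove $I^*\le CI_1$.

*Step 1: a deterministic protocol.* With probability at least $(1-\alpha)/2$, the shared randomness gives a conditional null acceptance probability of at least $(1-\alpha)/2$. By Markov's inequality we can fix such a value for which the two expected energies are at most $CE_0$ and $CE_1$, and the miss probability $\beta$ is at most $CP_M$. Write $\beta(x)$ for the acceptance probability given $X=x$, so that $\mathbb E\beta(X)=\beta$.

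Let $A_i$ be the set of measurements for which sensor $i$ never transmits if it receives nothing. Put $u_i(x)=P(x+W\notin A_i)$ and $p_i=u_i(0)$. A sensor whose measurement is outside $A_i$ must send or receive a packet. Hence

$$\sum_ip_i\le CE_0,\qquad|H|\le CE_0,\quad\text{where }H=\{i:p_i>1/2\}.\tag{6}$$

*Step 2: two runs.* Run the protocol on a null sample $Y^0$ and on an independent sample $Y^1=X+W$. Let $U$ consist of the origin, the set $H$, and all sensors that send or receive in the null run. Let $\Omega$ be the component of the origin in the graph of links used in at least one of the runs.

Let $\mathcal G$ be the event that

- the null run accepts;
- the two runs together use at most $C_1E_1$ packets;
- $\sum_{i\in U}(1+X_i^2)\le C_1E_0$.

Since $U$ is independent of $X$, Markov's inequality gives $P(\mathcal G)\ge(1-\alpha)/4$ for large $C_1$.

On $\mathcal G$, some walk from the origin of length at most $2C_1E_1$ visits all of $\Omega$. Tile the lattice by $L\times L$ blocks and record the walk's block every $L$ steps. Successive recorded blocks are equal or touch, so there are at most $e^{CI_1}$ possible records. The recorded blocks and the blocks touching them cover $\Omega$, and contain at most $9L^2(2C_1E_1/L+1)\le CM$ sites. Consequently there is a deterministic set $B\subset\mathcal I$ with

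$$|B|\le CM,\qquad P(\mathcal G,\ \Omega\subset B)\ge c\,e^{-CI_1}.\tag{7}$$

*Step 3: cut and paste.* Condition on $X=x$. Fix disjoint sets $V\subset B$ and $T\subset B\setminus H$. Let $\mathcal G_{V,T}$ be the event that $\mathcal G$ holds and

$$\Omega\cap U=V,\qquad\{i\in\Omega\setminus U:\ Y_i^1\notin A_i\}=T.$$

Define a third sample $Z$. On $V$ it equals $Y^0$. On $T$ its entries are fresh independent $\mathcal N(x_i,1)$ variables conditioned to lie in $A_i$. Elsewhere it equals $Y^1$.

We claim that the protocol accepts $Z$ on $\mathcal G_{V,T}$. We show by induction on rounds that sensors in $\Omega$ act as in the null run, and all others act as in the run on $Y^1$. No packet crosses the boundary of $\Omega$ in either of these runs. The induction hypothesis therefore gives every sensor the same incoming packets as in the run it is to imitate.

Sensors in $V$ or outside $\Omega$ also have the same measurements as in that run, so they act identically. A sensor in $\Omega\setminus V$ has received nothing and has $Z_i\in A_i$. It stays silent, as it does in the null run. This completes the induction. The origin lies in $V$, so it accepts.

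The sample $Z$ is independent of $(Y_i^1)_{i\in T}$. Thus

$$P(\mathcal G_{V,T}\mid x)\le P(Z\text{ is accepted}\mid x)\prod_{i\in T}u_i(x_i).$$

Removing the conditioning on $T$ costs a factor $\prod_{i\in T}(1-u_i(x_i))^{-1}$. Restoring the means $x_i$ on $V$ by Cauchy–Schwarz then gives

$$P(\mathcal G_{V,T}\mid x)\le\beta(x)^{1/2}\exp\Big(\tfrac12\sum_{i\in V}x_i^2\Big)\prod_{i\in T}\frac{u_i(x_i)}{1-u_i(x_i)}.$$

Only sets $V$ with $\sum_{i\in V}(1+x_i^2)\le C_1E_0$ contribute. Their number is at most $\exp\{CE_0\log(eM/E_0)\}$. This is at most $e^{CI_1}$, by (5) and the bound $p\log(e/p)\le Cq(p)$. Summing over $V$ and $T$ yields

$$P(\mathcal G,\ \Omega\subset B\mid x)\le e^{CI_1}\beta(x)^{1/2}\prod_{i\in B\setminus H}(1-u_i(x_i))^{-1}.\tag{8}$$

*Step 4: averaging over the field.* Let $m=(\max S)/s\ge1$, and take $\theta$ from Lemma 1(c). The left side of (8) is at most one, so (8) remains true when its right side is raised to the power $\theta/(2m)$. Average over $X$ and apply Cauchy–Schwarz, Jensen's inequality, (G2) and Lemma 1(c). This gives

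$$P(\mathcal G,\ \Omega\subset B)\le e^{CI_1}\,\beta^{\theta/(4m)}\exp\Big(C\sum_{i\in B}q(p_i)\Big).$$

By concavity and (5)–(7), the sum is at most $CMq(E_0/M)\le CI_1$. Comparison with (7) gives $-\log\beta\le CI_1$, and therefore $-\log P_M\le CI_1$. ∎

Intuitively, suppose that $M$ sensors each trigger with probability $q$ under $\mathcal H_1$. Their silence is worth $Mq$ nats and costs about $Mq^{1+s}$ packets under $\mathcal H_0$. Connecting the triggered sensors under $\mathcal H_1$ costs $M\sqrt q$ packets. Eliminating $M$ and $q$ gives the second term of (4).

**Corollary 1 (Rare signals).** Fix a CAR field, and let $0<\pi_1\le1/2$ and $2\le E\le N/2$. Under the constraints $P_F\le\alpha$ and $(1-\pi_1)\mathbb E_0\mathcal E+\pi_1\mathbb E_1\mathcal E\le E$, the optimal efficiency $\eta^*=\sup(-\log P_M)/E$ satisfies

$$\eta^*\asymp\min\Big\{\Big(\frac NE\Big)^{\frac s{1+s}}\Big(\log\frac{eN}E\Big)^{-\frac s{2+2s}},\ \pi_1^{-\frac{2s}{1+2s}}\Big(\log\frac e{\pi_1}\Big)^{-\frac s{2+4s}}\Big\}.$$

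*Proof:* The energy constraint follows from the budgets $(E/2,E/(2\pi_1))$ and implies the budgets $(2E,E/\pi_1)$. Apply Theorem 1 to both pairs. ∎

**Theorem 2 (Exact constant).** Fix a CAR field in which horizontally or vertically adjacent values are correlated. If $1\le E_0=o(N)$, then

$$I^*(N,E_0,\infty)\sim N\,q\Big(\frac{E_0}{(1-\alpha)N}\Big).$$

*Proof:* By (1), $E_0$ is negligible compared with the right side. Lemma 2 with $\nu=P_X$ and Lemma 1(a) then give the upper bound.

For the lower bound, fix $0<\epsilon<\alpha$. With probability $\alpha-\epsilon$, decided by the shared randomness, reject without transmitting. Otherwise run the second version of Lemma 3 with $N'=N$ and

$$p=\frac{(1-\epsilon)E_0}{(1-\alpha+\epsilon)N}.$$

Both constraints hold for large $N$. Let $\epsilon\to0$ and use (1). ∎

The centralized error exponent of [1] depends on the whole spectrum. In Theorem 2, the leading term depends on the field only through the SNR.

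### 4.2 Increasing correlation

As the density grows, neighboring samples become more strongly correlated. Following [1], we model this by the symmetric first order autoregression (SFAR),

$$S=\frac1{\kappa\lambda},\qquad\lambda(\omega)=1-2\zeta\cos\omega_1-2\zeta\cos\omega_2,\qquad0\le\zeta<\tfrac14.$$

Here $\kappa=G/s$ and $G=G(\zeta)=\langle1/\lambda\rangle=\frac2\pi K(4\zeta)$, where $K$ is the complete elliptic integral of the first kind. Its standard expansion gives

$$\pi G(\zeta)=\log\frac1{1-4\zeta}+O(1).\tag{9}$$

The squared correlation length is of order $1/(1-4\zeta)$ as $\zeta\to1/4$.

**Theorem 3 (Infinite density model).** Fix $s$ and $\alpha$, and let $\zeta=\zeta_n$. Suppose that $1\le E_0=N^{1-a+o(1)}$ with $0<a\le1$, and that

$$\frac{-\log(1-4\zeta)}{\log N}\to b\in[0,\infty],\qquad\frac{\log G}{\log N}\to g\in[0,\infty].$$

Then

$$\frac{\log I^*(N,E_0,\infty)}{\log N}\longrightarrow\begin{cases}1-\dfrac a{1+s},&b\le\dfrac a{1+s},\\[2mm]1-\dfrac{2a}{1+\sqrt{1+4as/b}},&\dfrac a{1+s}<b<\infty,\\[3mm]\max\{1-a-g,\,0\},&b=\infty.\end{cases}$$

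*Proof:* For $x>0$ put $v(x)=s\min\{1,x/b\}$, with $v\equiv s$ if $b=0$ and $v\equiv0$ if $b=\infty$. Let $x_*$ solve $x(1+v(x))=a$. For finite $b$ the claimed limit is $1-x_*$, and $x_*<1$.

For $\mu>0$ let $S_\mu=1/(\kappa(\lambda+\mu))$. Its total power is

$$\sigma^2(\mu)=\langle S_\mu\rangle=\frac{s\,G(\zeta/(1+\mu))}{(1+\mu)\,G(\zeta)}.$$

If $\mu=N^{-x+o(1)}$ with $x>0$, then

$$\sigma^2(\mu)\to v(x),\qquad\sigma^2(\mu)=O\big((\log N)/G\big).\tag{10}$$

Both statements follow from (9), except for the limit when $b=0$. In that case $S_\mu/S\to1$ uniformly.

*Converse.* If $b=0$, use Lemma 2 with $\nu=P_X$ and Lemma 1(a). Let $b>0$, so that $\zeta\ge1/8$ for large $n$. Take $\mu=N^{-x}$ with $0<x\le1$.

Write $X=X^\circ+Z$, where the summands are independent and have spectra $S_\mu$ and $S-S_\mu=\mu S_\mu/\lambda$. Since $2(1-\cos\omega_k)\le\lambda/\zeta$, the increment of $Z$ along a link has variance at most $8\mu\sigma^2(\mu)$.

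Let $d=\lceil\mu^{-1/2}/\log N\rceil$. Choose a set $\Gamma$ of at most $N^{1-x+o(1)}$ sensors such that every sensor is within $d$ hops of $\Gamma$. Let $\nu$ be the law of $X$ conditioned on $Z_j+W_j'=0$ for all $j\in\Gamma$, where the $W'_j$ are independent $\mathcal N(0,1/N)$ variables. This law is centered and Gaussian.

The conditioning multiplies the law of $Z$ by the density

$$\det\big(\mathrm{Id}+N\operatorname{Cov}Z_\Gamma\big)^{1/2}\exp\Big(-\frac N2\sum_{j\in\Gamma}Z_j^2\Big).$$

By data processing and Hadamard's inequality, $D(\nu\|P_X)\le\frac12|\Gamma|\log(1+Ns)$.

The conditional variance of $Z_i$ is at most the mean square error of estimating it by the nearest $Z_j+W'_j$. All variances under $\nu$ are therefore at most

$$v_n=(1+8\mu d^2)\sigma^2(\mu)+1/N=(1+o(1))\sigma^2(\mu)+1/N.$$

Lemmas 2 and 1(b) give, for each $\epsilon>0$,

$$I^*\le N^{1-x+o(1)}+v_n\,N^{1-a(1-\epsilon)/(1+v_n)+o(1)}.$$

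For finite $b$, take $x=x_*$. For $b=\infty$, take $x=\min\{1,a+g\}$, and note from (10) that $v_n\to0$ and $v_n\le N^{-\min\{g,1\}+o(1)}$. Letting $\epsilon\to0$ proves the converse.

*A finite range component.* For an integer $\ell\ge2$, put $\mu=2\pi^2/\ell^2$ and

$$\Pi(\lambda)=\frac{1-T_\ell(1-\lambda)}{\ell^2\lambda},$$

where $T_\ell$ is the Chebyshev polynomial. Then $\Pi$ is a polynomial with $\Pi(0)=1$. For $\lambda=2\sin^2y$ it equals $\sin^2(\ell y)/(\ell^2\sin^2y)$.

In the identity

$$\frac{\ell^2}{\sin^2(\ell y)}=\sum_{k=0}^{\ell-1}\frac1{\sin^2(y+k\pi/\ell)},$$

at least two of the arguments lie within $\pi/\ell$ of a multiple of $\pi$. Some term with $k\ne0$ is thus at least $\ell^2/\pi^2$. It follows that $0\le\Pi\le\mu/(\lambda+\mu)$ on $[0,2]$.

Hence $S'=(1-\Pi(\lambda))/(\kappa\lambda)$ is a trigonometric polynomial of degree less than $\ell$, and $S_\mu\le S'\le S$. Write $X=X'+X''$ with independent summands, where $X'$ has spectrum $S'$. Conditional on $X''$, we have two properties:

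1. Measurements in sets at mutual distance at least $\ell$ are independent.
2. By (G1), a symmetric convex event is no more likely for $Y$ than for the centered Gaussian field $Y^\circ$ with spectrum $1+S_\mu$.

*Achievability for finite $b$.* Fix $x_*<x_1<1$, and let $\ell$ be a power of two with $\ell^2\asymp N^{x_1}$. Put $R=\lceil\log^4N\rceil$ and $2Q(t)=E_0/(2NR)$, so that $t^2\sim2a\log N$. For large $n$ we have $S_\mu\ge c_n:=s/(3G)$, and (9) gives $c_n\ge c/\log N$.

Each sensor with $|Y_i|>t$ launches a token that sums the squares of the next $R$ measurements to its right, when these exist. If the sum exceeds $(1+c_n/2)R$, an alarm is sent to the fusion center, which then rejects.

By chi-square bounds and (G1), such a sum exceeds the threshold under $\mathcal H_0$, or fails to exceed it for $Y^\circ$, with probability at most $e^{-cRc_n^2}\le N^{-3}$. Thus $P_F\to0$ and $\mathbb E_0\mathcal E\le E_0/2+o(1)$.

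Choose $J\asymp N^{1-x_1}$ cells of side $\ell$, separated from each other and from the boundary by corridors of width $3\ell$. Given $X''$, the cells raise alarms independently. Each fails to do so with probability at most

$$P\big(\max_{\rm cell}|Y_i^\circ|\le t\big)+\ell^2N^{-3}.\tag{11}$$

We show that (11) tends to zero. Take sites $i\ne j$ in a cell, write $d=\|i-j\|_\infty=N^{x/2}$, and set $\mu'=(\log N)/d^2\ge\mu$. Since $|\partial_k\lambda|\le\sqrt\lambda$, we have $|\partial_kS_{\mu'}|\le S_{\mu'}/(2\sqrt{\mu'})$. Integration by parts gives

$$\big|\langle S_{\mu'}\cos((i-j)\cdot\omega)\rangle\big|\le\frac s{2\sqrt{\log N}}.$$

Using $S_\mu\ge S_{\mu'}$ and (10), we obtain

$$\tfrac12\mathbb E(Y_i^\circ-Y_j^\circ)^2\ge1+v(x)-o(1),$$

uniformly for $x$ bounded away from zero. The left side is also always at least $1$.

Put $w=1+v(x_1)$, and multiply the free field of (G4) by $\sqrt{(1-\epsilon)\pi w/(2\log\ell)}$. Half of its increment variance is then at most $(1-\epsilon)wx/x_1+o(1)$. For $x\le x_1/w$ this is less than $1$. For larger $x$ it is less than $1+v(x)-\epsilon/2$, because $(1+v(x))/x$ is nonincreasing and $x\le x_1+o(1)$. By (G3) and (G4),

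$$\mathbb E\max_{\rm cell}Y_i^\circ\ge(1-o(1))\sqrt{2(1-\epsilon)wx_1\log N}.$$

Since $wx_1>a$, for small $\epsilon$ this exceeds $t$ by an amount of order $\sqrt{\log N}$. The maximum has variance at most $1+s$, so (11) tends to zero. Hence $P_M\le2^{-J}$ for large $n$. Now let $x_1\downarrow x_*$.

*Achievability for $b=\infty$.* If $a+g\ge1$, random guessing suffices. Otherwise let $\ell=\lceil C_2\sqrt G\rceil$. A centered square with at most $E_0/2$ sensors holds $J\asymp E_0/\ell^2=N^{1-a-g+o(1)}$ cells of side $\ell$ at mutual distance at least $\ell$.

Cell $k$ computes $Z_k=\ell^{-1}\sum_{i\in\text{cell}}Y_i$ along a spanning tree. The network then computes $\sum_kZ_k^2$ along a spanning tree of the square, and rejects if the sum exceeds $2J$. This uses at most $E_0$ packets, and $P_F=P(\chi_J^2>2J)\to0$.

By (9), $(1-4\zeta)\ell^2\to0$. On $\|\omega\|_\infty\le1/\ell$ we therefore have $S_\mu\ge c\ell^2/G$. On the same set, the squared modulus of the Fourier transform of a cell's weights is at least $c\ell^2$.

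Given $X''$, the $Z_k$ are thus independent Gaussians with variances at least $1+c\ell^2/G$. This is at least $3$ when $C_2$ is large. By (G1), $P_M\le P(3\chi_J^2\le2J)\le e^{-cJ}$. ∎

The parameters have a physical meaning. A finite difference model with fixed physical correlation length has $1-4\zeta\asymp r^2$. Its density is then $N^{b+o(1)}$, so $b=0$ includes fixed density and $b=1$ includes fixed area. At $0$ dB with constant $E_0$, the optimal information is $N^{1/2+o(1)}$ in the first case and $N^{(3-\sqrt5)/2+o(1)}$ in the second.

The correlation between adjacent signal values is $(1-1/G)/(4\zeta)$. If it equals $1-N^{-g+o(1)}$ with $g>0$, the third case of the theorem applies. Plain aggregation over a contiguous patch then attains the optimal power of $N$, and silence gives no polynomial gain.

## 5. Conclusions

We have determined, within constant factors, how much information an interactive lattice network can gather about a fixed hidden CAR field under expected transmission budgets $1\le E_0\le\min\{N,E_1\}$. Equal budgets allow constant efficiency and no more. A larger allowance under the alternative gives a polynomial gain, whose exponent is set by the SNR and the planar geometry.

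With only a sublinear null budget, we have also found the exact constant for fixed fields with correlated neighbors. For SFAR fields with varying correlation and budgets polynomially smaller than $N$, we have found the optimal power of $N$.

The leading constant in Theorem 1, and the two-budget problem for increasing correlation, are not settled here. The gains from silence also rely on sensing and listening being free.
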